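# Adaptive Control with Limited Model Information: Which Way Should the Likelihood Be Biased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-biased maximum-likelihood control is optimistic: it favors models with a low optimal cost. We ask which way the bias should point when a linear-quadratic system is run by several subcontrollers. Each sees all states and past inputs, knows the model of its own subsystem and possibly of others, and estimates the rest by itself. The answer depends on a directed graph recording who is unsure of the effect of whose input. If this graph has an edge, there are compact plant sets in which optimism loses any prescribed factor on a subset of positive measure. This disproves an optimality theorem of Farokhi and Johansson. If the graph is acyclic, a suitably weighted *pessimistic* bias is optimal on every finite set of stabilizable plants, and on every compact one once a stability safeguard is added. If the graph has a cycle, there is a finite plant set on which every choice of time-invariant bias functions fails at some plant.

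## 1 Introduction

The parts of an interconnected system are often built and tuned by different parties, so their controllers start with different knowledge of the plant. Langbort and Delvenne [1] and Farokhi, Langbort and Johansson [2] measured the resulting loss by a competitive ratio and showed that static linear controllers cannot in general avoid it. Adaptive controllers can try to learn what they were not told, but they identify only the closed loop that they run [3].

For a single controller, the classical remedy is to bias the likelihood towards models with a small optimal cost. This idea of Kumar and Becker [4] was carried to compact sets of linear-quadratic systems by Campi and Kumar [5], and its descendants have regret guarantees [6, 7]. Farokhi and Johansson [8] let each subcontroller run the Campi–Kumar estimator subject to its private model information. They stated that the resulting cost is optimal for almost every plant, whoever knows what.

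Later work on teams makes the agents simulate a common learner [9], or coordinates optimistic learners that share their rewards and act in sequence [10]. The closest negative result that we know is by Chang, Jafarnia-Jahromi and Jain [11], where optimistic bandit players miscoordinate because they receive different reward samples. In [8], all data are common and only the prior knowledge differs.

In this paper, we ask for which information structures a biased likelihood can work, and which sign the bias should have. Assume that each subcontroller knows its own subsystem. Draw an edge $i\to l$ if the input of subcontroller $l$ can act on a subsystem whose model $i$ does not have. We prove three results.

1. **If there is an edge, optimism can fail by any factor.** For a suitable compact plant set, this happens almost surely on a set of plants of positive measure, whatever the positive bias weights. If some subcontroller lacks the model of a subsystem acting on its own, the state can even diverge exponentially. The construction uses redundant inputs.
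2. **If there is no cycle, pessimism works.** With suitable weights, reversing the sign of the bias gives the optimal cost for every plant in a finite set of stabilizable plants. For compact sets we add a safeguard, which is active for finitely many steps.
3. **If there is a cycle, no bias works in general.** There is a finite plant set on which every choice of time-invariant bias functions loses a prescribed factor at some plant.

The first result contradicts Theorem 3.3 and Corollary 3.4 of [8] (arXiv numbering). Lemma 3.1 there invokes results of [5] that require the whole input to be computed from one estimate. An optimist who overrates its own actuator tries it and is corrected. One who overrates a teammate's actuator may never be corrected, since the teammate knows better than to try. We do not dispute the claim of [8] that *some* strategy has ratio one: the subcontrollers can discard their private information and all run the algorithm of [5].

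The second result resembles the use of pessimism for learning from expert data [12], with better-informed teammates as the experts. The traps in the first and third results are akin to self-confirming equilibria [13].

Section 2 states the problem and Section 3 contains the results. Section 4 gives an example with scalar inputs, and Section 5 concludes. The lemmas are proved in the appendices.

### 1.1 Notation

Unit vectors are denoted by $e_j$, vectors of ones by $\mathbf 1$, and indicators by $\chi(\cdot)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a sequence $y$, let
$$\|y\|_{\rm av}=\limsup_{T\to\infty}\Big(\frac1T\sum_{k<T}\|y(k)\|^2\Big)^{1/2}.$$
If $\|y(k+1)\|\le\lambda\|y(k)\|+\|v(k)\|$ for all large $k$, with $0\le\lambda<1$, then $\|y\|_{\rm av}\le\|v\|_{\rm av}/(1-\lambda)$.

For $Q,R>0$ and a stabilizable pair $P=(A,B)$, let $\mathbf X(P)$ be the positive definite solution of
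$$X=Q+A^\top(X^{-1}+BR^{-1}B^\top)^{-1}A. \tag{1}$$
Put $\mathbf L(P)=-(R+B^\top \mathbf XB)^{-1}B^\top \mathbf XA$ and $\mathbf F(P)=A+B\mathbf L(P)$. These maps are continuous on the open set of stabilizable pairs [14], and
$$R\mathbf L=-B^\top\mathbf X\mathbf F,\qquad \mathbf X=Q+\mathbf L^\top R\mathbf L+\mathbf F^\top\mathbf X\mathbf F. \tag{2}$$

## 2 Problem Formulation

### 2.1 Plant Model

There are $N\ge2$ subsystems, with states $x_j\in\mathbb R^{n_j}$ and inputs $u_j\in\mathbb R^{m_j}$. The stacked vectors obey
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,$$
where the $w(k)$ are independent standard Gaussian vectors. Let $\mathcal F_k$ be the $\sigma$-field generated by $w(0),\dots,w(k-1)$.

A *plant graph* with adjacency entries $s^{\mathcal P}_{jl}$ forces the blocks $A_{jl}$ and $B_{jl}$ to vanish when $s^{\mathcal P}_{jl}=0$. Lebesgue measure refers to the linear space $\bar{\mathcal A}\times\bar{\mathcal B}$ of such pairs. An *instance* consists of the dimensions, matrices $Q,R>0$, and a compact set $\mathcal P=\mathcal A\times\mathcal B\subset\bar{\mathcal A}\times\bar{\mathcal B}$ of stabilizable plants. It is *finite* if $\mathcal P$ is finite.

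### 2.2 Adaptive Controller

At time $k$, each subcontroller has seen $x(0),\dots,x(k)$ and $u(0),\dots,u(k-1)$. For a candidate $\hat P=(\hat A,\hat B)$, it can therefore compute
$$V_k(\hat P)=\sum_{t<k}\|x(t+1)-\hat Ax(t)-\hat Bu(t)\|^2 .$$
Subcontroller $i$ keeps an estimate $P^{(i)}(k)=(A^{(i)}(k),B^{(i)}(k))$ and applies the $i$th block of $\mathbf L(P^{(i)}(k))x(k)$. We write the applied input as $u(k)=K(k)x(k)$.

### 2.3 Control Design Strategy

A *design graph* specifies the set $\mathcal N_i$ of subsystems known to subcontroller $i$. When the true plant is $P$, its candidates form the set $\mathcal P_i(P)$ of plants in $\mathcal P$ whose block rows $j\in\mathcal N_i$ agree with those of $P$. The design graph is *complete* if every $\mathcal N_i$ contains all subsystems. We assume the following throughout.

**Assumption 2.1.** For all $i$, we have $s^{\mathcal P}_{ii}=1$ and $i\in\mathcal N_i$.

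**Definition 2.1.** A *biased strategy* is given by continuous functions $g_i:\mathcal P\to\mathbb R$ and deterministic weights $\mu_i(k)>0$, which may depend on the instance and the graphs. At even times $k\ge0$,
$$P^{(i)}(k)\in\operatorname*{arg\,min}_{\hat P\in\mathcal P_i(P)}\ \mu_i(k)g_i(\hat P)+V_k(\hat P). \tag{3}$$
Ties are broken by a fixed measurable rule depending only on the set of minimizers. At odd times the estimate is held. The strategy is *optimistic* if all $g_i=\operatorname{tr}\mathbf X$, and *pessimistic* if all $g_i=-\operatorname{tr}\mathbf X$.

The algorithm of [8] is the optimistic strategy with a common weight $\mu(k)\to\infty$, $\mu(k)=o(\log k)$, and freely chosen initial estimates.

**Definition 2.2.** The *ignorance graph* has an edge $i\to l$ if $s^{\mathcal P}_{jl}=1$ for some $j\notin\mathcal N_i$. A loop counts as a cycle.

This graph has no edges exactly when the design graph is complete.

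### 2.4 Performance Metric

The cost of a strategy at the plant $P$ is
$$J_P=\limsup_{T\to\infty}\frac1T\sum_{k<T}\big[x(k)^\top Qx(k)+u(k)^\top Ru(k)\big].$$
The optimal cost with full model information is $J^*(P)=\operatorname{tr}\mathbf X(P)$. As the noise is nondegenerate, $\mathbf L(P)$ is the only stabilizing constant gain that attains it. The competitive ratios of [8] are the essential supremum and a weighted average of $J_P/J^*(P)$ over $\mathcal P$. We call a strategy *self-optimizing* if $J_P=J^*(P)$ almost surely for every $P\in\mathcal P$.

## 3 Main Results

We begin with optimism. Suppose the design graph is not complete, and relabel so that $2\notin\mathcal N_1$. We construct plants in which subcontroller 1 leaves the work to actuator 2, which is too weak to do it.

Take $n_j=1$, $m_j=2N+2$ and $R=I$. Fix $Q>0$, $A^0\in\bar{\mathcal A}$ and $\gamma,M>0$, and let $\epsilon>0$ be small. Let $\mathcal A$ be a closed ball in $\bar{\mathcal A}$, of positive radius, consisting of invertible matrices within $\epsilon$ of $A^0$. Such a ball exists because $I\in\bar{\mathcal A}$. Define
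$$h_j(B)=\|B_{jj}\|^2+2N\sum_{l\ne j}\|B_{jl}\|^2,$$
$$\mathcal I_1=[\gamma,\gamma+\epsilon],\qquad \mathcal I_2=[\epsilon,M],\qquad \mathcal I_j=[\epsilon,2\epsilon]\quad(j\ge3),$$
$$\mathcal B=\{B\in\bar{\mathcal B}:\ h_j(B)\in\mathcal I_j\text{ for all }j,\ \ \|B_{jl}\|\le\epsilon\text{ for all }l\ne j\}.$$
For small $\epsilon$, the diagonal blocks have norm at least $\sqrt{\epsilon/2}$. Hence every $B\in\mathcal B$ has full row rank, and every plant is controllable. The set $\mathcal P_0=\{P\in\mathcal P:h_2(B)\le2\epsilon\}$ has nonempty interior.

**Lemma 3.1.** *In this instance, an optimistic strategy with arbitrary initial estimates satisfies $h_j(B^{(i)}(k))=\max\mathcal I_j$ for all $i$, all $j\notin\mathcal N_i$ and all $k\ge2$, on every sample path.*

*Proof:* See Appendix A. ∎

Since $R=I$, equation (1) involves $B$ only through $BB^\top$. We may thus define the continuous function $\phi(A,BB^\top)=J^*(A,B)-\operatorname{tr}Q$. By (2),
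$$\|\mathbf L(A,B)\|^2\le\phi(A,BB^\top). \tag{4}$$

**Theorem 3.2.** *Suppose the design graph is not complete, and let $\rho>1$. There are an instance consisting of controllable plants and a set $\mathcal P_0\subset\mathcal P$ of positive Lebesgue measure with the following property. Every optimistic strategy, with arbitrary initial estimates, satisfies*
$$J_P>\rho J^*(P)\quad\text{almost surely, for every }P\in\mathcal P_0 .$$
*If $s^{\mathcal P}_{ij}=1$ for some $i$ and some $j\notin\mathcal N_i$, the instance can be chosen so that $\liminf_k\|x(k)\|^{1/k}\ge3/2$ almost surely, for every $P\in\mathcal P_0$.*

*Proof:* Use the instance above, and put $G_g=\gamma e_1e_1^\top+ge_2e_2^\top$.

**Item 1: The feedback is almost idle.** Suppose that, for some $\delta>0$,
$$(A^0,e_1)\text{ is stabilizable},\qquad \gamma\,\phi(A^0,G_M)<\delta^2. \tag{5}$$
Every $(\hat A,\hat B)\in\mathcal P$ satisfies $\hat B\hat B^\top=G_{h_2(\hat B)}+O(\epsilon)$. So $(\hat A,\hat B\hat B^\top)$ is within $O(\epsilon)$ of the compact set $\{(A^0,G_g):0\le g\le M\}$ of stabilizable pairs. By (4), all gains stay bounded as $\epsilon\to0$.

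For $P\in\mathcal P_0$, the block columns $2,\dots,N$ of $B$ are $O(\sqrt\epsilon)$, and the first has norm $\sqrt\gamma+O(\epsilon)$. By Lemma 3.1 and (4), the gain of subcontroller 1 has squared norm at most $\phi(A^0,G_M)+o(1)$ as $\epsilon\to0$. For small $\epsilon$, it follows that
$$\|A+BK(k)-A^0\|\le\delta\qquad\text{for all }k\ge2,\ P\in\mathcal P_0. \tag{6}$$

**Item 2: A large ratio.** For $0<a<1$, take
$$A^0=ae_2e_2^\top,\qquad \gamma=\frac1{1-a^2},\qquad Q=cc^\top+\gamma^{-1}I,\qquad c=e_1-e_2 .$$
Choose $a$ so that $(\sqrt{\gamma+1}-1)^2>\rho(N+3)$. Then choose $\delta\in(0,1-a)$ so that
$$\frac{\delta\sqrt{2N}}{(1-a)(1-a-\delta)}\le1 .$$
An actuator of gain $\sqrt M$ on subsystem 2 can cancel $ax_2$ at input cost $a^2/M$. Hence $\phi(A^0,G_M)\le a^2/M$, and (5) holds for large $M$.

On the plant $(A^0,\sqrt\gamma e_1)$, use the input $ax_2/\sqrt\gamma$. In stationarity, $x_1$ and $x_2$ have variance $\gamma$, $c^\top x$ has variance 2, and the input has variance $a^2$. The cost is below $N+3$. By continuity of $\phi$, we have $J^*\le N+3$ on $\mathcal P_0$ for small $\epsilon$.

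Let $x^0(k+1)=A^0x^0(k)+w(k)$ with $x^0(0)=0$. Almost surely, $\|w\|_{\rm av}=\sqrt N$ and $\|c^\top x^0\|_{\rm av}=\sqrt{\gamma+1}$. By (6),
$$\|x\|_{\rm av}\le\frac{\sqrt N}{1-a-\delta},\qquad \|x-x^0\|_{\rm av}\le\frac{\delta\|x\|_{\rm av}}{1-a}\le\frac1{\sqrt2}.$$
Therefore $J_P\ge\|c^\top x\|_{\rm av}^2\ge(\sqrt{\gamma+1}-1)^2>\rho(N+3)$.

**Item 3: Divergence.** We may now assume that $s^{\mathcal P}_{12}=1$. Take $Q=I$, $M=1$, $\delta=1/20$ and $A^0=2e_1e_1^\top+\delta e_1e_2^\top$. Both $(A^0,e_1)$ and $(A^0,e_2)$ are stabilizable. Thus $\phi(A^0,G_1)$ stays bounded as $\gamma\to0$, and (5) holds for small $\gamma$. By (6), the closed-loop matrix stays within $0.1$ of $2e_1e_1^\top$.

Put $\psi(x)=|x_1|-\|(x_2,\dots,x_N)\|$ and $y(k)=(A+BK(k))x(k)$. At every time $k\ge2$,
$$\psi(y)\ge2|x_1|-0.2\|x\|\ge1.8\,\psi(x),\qquad \|y\|\le2|x_1|+0.1\|x\|. \tag{7}$$
In particular, $\psi(y)<0$ implies $\|y\|\le0.3\|x\|$.

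Almost surely, $\psi(y(k))\ge-\sqrt N$ infinitely often. Otherwise $\sqrt N<\|y(k)\|\le0.3\|x(k)\|$ for all large $k$. This would give both $\|x\|_{\rm av}\ge\sqrt N/0.3$ and $\|x\|_{\rm av}\le\sqrt N/0.7$.

At a time $k\ge2$ with $\psi(y(k))\ge-\sqrt N$, consider the event
$$\psi(x(k+1))\ge1,\qquad \|w(k+1+t)\|\le0.15\cdot1.5^t\ \text{ for all }t\ge0 .$$
Its probability given $\mathcal F_k$ is bounded below by a positive constant. On this event, (7) and $\psi(y+w)\ge\psi(y)-2\|w\|$ give $\psi(x(k+1+t))\ge1.5^t$ for all $t$. So the conditional probability of $\{\liminf_k\|x(k)\|^{1/k}\ge3/2\}$ almost surely does not tend to zero. Lévy's zero–one law completes the proof. ∎

The instances in Theorem 3.2 satisfy the assumptions of [8]. In the divergent case, both competitive ratios are infinite.

We turn to pessimism. Suppose that a candidate has the same closed loop as the true plant under the optimal gain $\mathbf L(P)$. It can then attain the cost $J^*(P)$, so its optimal cost is at most $J^*(P)$. Among such candidates the true plant is a *maximizer* of $J^*$, which suggests reversing the bias.

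For infinite plant sets, our error bounds require polynomial growth of the state. We enforce this by a switching safeguard in the style of [15]. By (2), $\mathbf F(\check P)$ is a contraction in the norm defined by $\mathbf X(\check P)$, uniformly over $\check P\in\mathcal P$. Hence there are $\eta,C_0>0$ and $\lambda\in(0,1)$ such that, for any $\check P\in\mathcal P$, the inequalities
$$\|x(t+1)-\mathbf F(\check P)x(t)\|\le\eta\|x(t)\|+t^{1/4} \tag{8}$$
for $s\le t<k$ imply
$$\|x(k)\|\le C_0\big(\lambda^{k-s}\|x(s)\|+k^{1/4}\big). \tag{9}$$
By compactness, there is a finite list of plants such that each $P\in\mathcal P$ has an entry $\check P$ with $\|A+B\mathbf L(\check P)-\mathbf F(\check P)\|\le\eta$.

> **Safeguard.** Start in normal mode, where the biased strategy is applied, with a pointer at the first entry of the list. Change modes only at even times $k$: enter safe mode if $\|x(k)\|>k$, and leave it if $\|x(k)\|\le\sqrt k$. In safe mode, apply $\mathbf L(\check P)x$ for the current entry $\check P$, and advance the pointer cyclically after each step that violates (8). The pointer is never reset. The estimates (3) are updated in both modes.

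The safeguard uses only the states, so all subcontrollers agree on the mode and the pointer.

For a candidate $\hat P$, write $\Delta=[\hat A-A\ \ \hat B-B]$, and let $z(t)$ stack $x(t)$ and $u(t)$. Let $\mathcal T$ be the set of odd times in normal mode, or of all odd times if there is no safeguard. The matrix
$$E_t=\chi(t\in\mathcal T)\begin{bmatrix}I\\K(t)\end{bmatrix}$$
is bounded and $\mathcal F_{t-1}$-measurable for $t\ge1$.

**Lemma 3.3.** *Consider a biased strategy, with or without the safeguard. If $\mathcal P$ is finite, put $\ell(k)=1$. Otherwise put $\ell(k)=\log k$ and restrict to the event that $\|x(k)\|$ grows at most polynomially. Then almost surely, uniformly in $\hat P\in\mathcal P$,*
$$V_k(\hat P)-V_k(P)\ge\frac12\sum_{t<k}\|\Delta z(t)\|^2-O(\ell(k)), \tag{10}$$
$$\sum_{t<k}\|\Delta z(t)\|^2\ge\sum_{t<k}\|\Delta E_t\|_F^2-o(k). \tag{11}$$

*Proof:* See Appendix B. ∎

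**Theorem 3.4.** *Suppose the ignorance graph is acyclic. Consider any instance and a pessimistic strategy with $\mu_i(k)=o(k)$ for all $i$. Assume one of the following:*

*(a) the instance is finite and all $\mu_i(k)\to\infty$;*

*(b) the safeguard is used and all $\mu_i(k)/\log k\to\infty$.*

*Then $K(k)\to\mathbf L(P)$ almost surely for every $P\in\mathcal P$, and the strategy is self-optimizing. In case (b), almost surely only finitely many steps are spent in safe mode.*

*Proof:* Write $K^*=\mathbf L(P)$. All statements below hold almost surely.

**Item 1: Growth of the state.** Suppose the safeguard is used. Eventually $\|w(t)\|\le t^{1/4}$. After that, an entry with $\|A+B\mathbf L(\check P)-\mathbf F(\check P)\|\le\eta$ is never abandoned. So the pointer moves finitely often, and all late safe steps satisfy (8) with one fixed $\check P$. By (9), every safe episode ends.

At even times in normal mode we have $\|x(k)\|\le k$, and all gains are bounded. A late safe episode starting at time $s$ therefore has $\|x(s)\|=O(s)$, and by (9) it lasts $O(\log s)$ steps. It also follows that $\|x(k)\|=O(k)$, so Lemma 3.3 applies.

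The preceding normal episode began at a time $s_0$ with $\|x(s_0)\|\le\sqrt{s_0}$. Hence $s<\|x(s)\|\le C^{s-s_0}\sqrt s$ for a constant $C>1$, which gives $s-s_0\ge\log s/(2\log C)$. Thus $\mathcal T$ has positive lower density. Without the safeguard, its density is $1/2$.

**Item 2: Consequences of the bias.** Fix $i$, and let $\Delta_k$ be the error of $P^{(i)}(k)$ for even $k$. The true plant is feasible in (3), so (10) gives
$$\mu_i(k)\big[J^*(P^{(i)}(k))-J^*(P)\big]\ge\frac12\sum_{t<k}\|\Delta_kz(t)\|^2-O(\ell(k)).$$
Now $J^*$ is bounded, $\ell(k)=o(\mu_i(k))$ and $\mu_i(k)=o(k)$. Using (11), we obtain
$$\liminf_kJ^*(P^{(i)}(k))\ge J^*(P),\qquad \sum_{t<k}\|\Delta_kE_t\|_F^2=o(k). \tag{12}$$

**Item 3: Induction along the graph.** We show that $\mathbf L(P^{(i)}(k))\to K^*$. As the graph is acyclic, we may assume the same for every $l$ with $i\to l$.

The $l$th block column of $B^{(i)}(k)-B$ vanishes unless $i\to l$. Consequently,
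$$\Delta_kE_t-\Delta_k\begin{bmatrix}I\\K^*\end{bmatrix}\to0\qquad\text{as }t\to\infty\text{ in }\mathcal T,\text{ uniformly in }k .$$
Since $\mathcal T$ has positive lower density, (12) shows that every limit point $\bar P=(\bar A,\bar B)$ of the estimates satisfies
$$\bar A+\bar BK^*=A+BK^*,\qquad J^*(\bar P)\ge J^*(P).$$
By the equality, $K^*$ stabilizes $\bar P$ with cost $J^*(P)$. By the inequality, $K^*$ is then optimal for $\bar P$, so $\mathbf L(\bar P)=K^*$. Compactness and continuity complete the induction.

**Item 4: The cost.** By Item 3, all late normal steps satisfy (8) with $\check P=P$. By (9), a normal episode starting at a late time $s$ has $\|x(k)\|\le C_0(\sqrt s+k^{1/4})\le k$, so it never ends. Thus safe mode is used finitely often, and $K(k)\to K^*$.

Let $x^*$ be the trajectory under $K^*$ with the same noise. The contraction property of $\mathbf F(P)$ gives first $\|x\|_{\rm av}<\infty$ and then $\|x-x^*\|_{\rm av}=\|u-K^*x^*\|_{\rm av}=0$. Hence $J_P=J^*(P)$. ∎

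**Remark 3.1.** The proof uses the plant graph only through the zero pattern of $B$. If further blocks vanish throughout $\mathcal B$, they can be disregarded in Definition 2.2.

It remains to treat cycles, for which we need a combinatorial design. Let $q\ge2$, and read indices modulo $q$. For words $f,p\in\{1,\dots,s\}^q$, write $f\sim_rp$ if they differ in coordinate $r$ and nowhere else. For a set $\mathcal E$ of words and $f\in\mathcal E$, define
$$\mathcal S_r(f)=\{f_r\}\cup\{p'_r:\ f\sim_{r+1}p\sim_rp'\text{ for some }p,p'\in\mathcal E\}.$$

**Lemma 3.5.** *For every $q\ge2$, there are $s$ and $\mathcal E\subset\{1,\dots,s\}^q$ with $|\mathcal E|>qs^{q-1}$ such that any distinct $f,p\in\mathcal E$ satisfy $p_r\notin\mathcal S_r(f)$ for some $r$.*

*Proof:* See Appendix C. ∎

**Theorem 3.6.** *Suppose the ignorance graph has a cycle, and let $\rho>1$. There is a finite instance of open-loop stable plants such that every biased strategy has a plant $P\in\mathcal P$ with $J_P>\rho J^*(P)$ almost surely. If the safeguard is added, this inequality holds with positive probability.*

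*Proof:* As long as $V_k$ is constant on $\mathcal P_i(P)$, subcontroller $i$ keeps its initial estimate. We arrange that this lasts forever.

**Item 1: A loop.** Suppose $s^{\mathcal P}_{ji}=1$ with $j\notin\mathcal N_i$. Take scalar subsystems, $Q=R=I$, and the two plants
$$A=ae_je_j^\top,\qquad B=\pm e_j(e_i+e_j)^\top,\qquad 0<a<1 .$$
Their optimal gains are opposite, and in each gain rows $i$ and $j$ are equal. The initial estimate of subcontroller $i$ is the same for both plants. Let the true plant be the one it does not choose.

Subcontroller $j$ knows the truth, so $u_i+u_j=0$ while that estimate is kept. Both plants then make the same predictions, and the estimate never changes. Thus $J_P\ge1/(1-a^2)$, whereas deadbeat control gives $J^*(P)\le N+1$. Take $a$ close to one.

**Item 2: Plants for a longer cycle.** If there is no loop, take a shortest cycle $i_1\to\dots\to i_q\to i_1$. Choose $j_r\notin\mathcal N_{i_{r-1}}$ with $s^{\mathcal P}_{j_ri_r}=1$. The cycle has no chords, so all its members other than $i_{r-1}$ know subsystem $j_r$. In particular, the $j_r$ are distinct.

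Take $\mathcal E$ from Lemma 3.5. There is one plant for each $p\in\mathcal E$. Subsystem $j_r$ has states $y_r\in\mathbb R^{\mathcal E}$ and $\xi_r\in\mathbb R$. Input $i_r$ has components $v_r\in\mathbb R^{\mathcal E}$ and $\nu_r\in\mathbb R$. Subsystem $j_1$ has two further scalar states $d$ and $\bar d$. Omitting the noise, the next states are
$$y_r^+=D_r(p_r)v_r,\qquad \xi_r^+=p_r\nu_r,\qquad d^+=0,\qquad \bar d^+=\sigma d .$$
Here $\sigma>0$, and $D_r(p_r)$ is diagonal with $f$th entry $\chi(p_r\in\mathcal S_r(f))$. All remaining states and inputs are scalar, and all remaining blocks are zero. The matrix $A$ is nilpotent and does not depend on $p$.

The equation for $\xi_r$ ensures that block row $j_r$ determines $p_r$. So the candidates of $i_r$ are exactly the words in $\mathcal E$ that agree with $p$ outside coordinate $r+1$.

**Item 3: The cost matrices.** Define matrices $\Lambda_1,\dots,\Lambda_q\in\mathbb R^{\mathcal E\times\mathcal E}$ with unit diagonals. For each pair $f\ne p$, pick one $r$ with $p_r\notin\mathcal S_r(f)$ and set $(\Lambda_r)_{fp}=2q$. All other entries are zero. Let $\Lambda$ stack these matrices, let $Y$ stack $q$ identity matrices, and let $D(p)=\operatorname{diag}(D_r(p_r))_r$. Then
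$$D(p)\Lambda e_p=D(p)Ye_p=Ye_p. \tag{13}$$
The matrix $Z=2\,\mathbf 1\mathbf 1^\top-\Lambda$ satisfies $Y^\top Z=qI$. For $\tau\ge1$, put
$$H=\frac1qZZ^\top+\tau\Big(I-\frac1qYY^\top\Big).$$
Both terms are positive semidefinite. The second vanishes only on the range of $Y$, where $Z^\top$ is injective. So $H>0$, and also $HY=Z$. With $y_0=2H^{-1}\mathbf 1$, we get
$$H(y_0-Ye_p)=\Lambda e_p. \tag{14}$$

Let $y$ and $v$ stack the $y_r$ and the $v_r$. Take $R=I$, and let $x^\top Qx$ be $(y-\bar dy_0)^\top H(y-\bar dy_0)$ plus the squares of all state coordinates outside $y$. Then $Q>0$, and $Q$ does not depend on $\sigma$.

An input affects the state for one step only. The optimal controller therefore chooses $v$ to minimize
$$\|v\|^2+(D(p)v-\sigma dy_0)^\top H(D(p)v-\sigma dy_0) \tag{15}$$
and sets all other inputs to zero. By (13) and (14), the gradient of (15) vanishes at $v=\sigma dYe_p$. Thus the optimal input is $v_r=\sigma de_p$ for each $r$, and
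$$J^*(p)=\operatorname{tr}Q+\sigma^2\big(1+q+e_p^\top\Lambda^\top H^{-1}\Lambda e_p\big)\le\operatorname{tr}Q+C\sigma^2. \tag{16}$$
Since $H$ is nondecreasing in $\tau$, the constant $C$ can be taken independent of $p$, $\tau$ and $\sigma$.

**Item 4: The trap.** Fix a biased strategy. The initial estimate of $i_r$ depends on only $q-1$ coordinates of the true word, so it is correct for at most $s^{q-1}$ plants. As $|\mathcal E|>qs^{q-1}$, there is a plant $p$ at which all members of the cycle start wrong. Their estimates are words $f^r\sim_{r+1}p$, and they apply $v_r=\sigma de_{f^r}$ and $\nu_r=0$.

Let $p'\ne p$ be a candidate of $i_{r-1}$. Then $f^r\sim_{r+1}p\sim_rp'$, so both $p'_r$ and $p_r=f^r_r$ belong to $\mathcal S_r(f^r)$. Hence
$$D_r(p'_r)v_r=v_r=D_r(p_r)v_r .$$
Every candidate thus makes the same predictions as the truth. By induction on time, no member of the cycle ever changes its estimate.

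Let $\bar y$ stack the vectors $e_{f^r}$. Then $D(p)\bar y=\bar y$, and the words $f^r$ are distinct. Expanding (15) about its minimizer and using the ergodic theorem gives
$$J_p-J^*(p)\ge\sigma^2(\bar y-Ye_p)^\top H(\bar y-Ye_p)\ge\sigma^2\tau\,\bar y^\top\Big(I-\frac1qYY^\top\Big)\bar y=\sigma^2\tau(q-1).$$
By (16), the ratio exceeds $\rho$ if we take first $\tau$ and then $\sigma$ large. These choices do not depend on the strategy.

In both constructions the resulting closed loop is stable and time-invariant. With positive probability, $\|x(k)\|\le k$ for all $k$, and then the safeguard never acts. ∎

We can now answer the question posed in the introduction.

**Corollary 3.7.** *Fix a plant graph and a design graph satisfying Assumption 2.1.*

*(a) Every instance admits a self-optimizing optimistic strategy if and only if the design graph is complete.*

*(b) Every finite instance admits a self-optimizing biased strategy if and only if the ignorance graph is acyclic. In that case the strategy can be taken pessimistic.*

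*(c) If the safeguard is allowed, (b) holds with all instances in place of finite ones.*

*Proof:* For a complete design graph, $\mathcal P_i(P)=\{P\}$ for all $i$. The other implications are Theorems 3.2, 3.4 and 3.6. ∎

For instance, consider a platoon in which vehicle $j$ is influenced only by itself and by vehicle $j-1$. If each vehicle knows its own model and those of all vehicles behind it, the ignorance graph is acyclic. On these graphs optimism can be destabilizing, while safeguarded pessimism is always optimal. If each vehicle knows only its own model, there is a cycle and Theorem 3.6 applies.

## 4 Example

Redundant inputs are not the only way for optimism to fail. Take two subsystems with scalar states and inputs, the complete plant graph, $\mathcal N_1=\{1\}$ and $\mathcal N_2=\{1,2\}$. Given $\rho$, take $R=I$ and choose $A^0,Q,\gamma,\delta,M$ as in Item 2 of the proof of Theorem 3.2. The task is then to keep $x_1$ close to the slowly wandering state $x_2$. Let $\mathcal P$ be defined by
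$$\|A-A^0\|\le2\kappa,\quad b_{11}\in[\sqrt\gamma,\sqrt\gamma+\epsilon],\quad b_{22}\in[\epsilon,\sqrt M],\quad |b_{12}|,|b_{21}|\le\epsilon .$$
Let $\mathcal P_0$ be the subset on which $\|A-A^0\|\le\kappa$ and $b_{22}\le2\epsilon$. We take $\kappa$ small and then $\epsilon$ small. All plants are controllable, $\mathcal P_0$ has positive measure, and $J^*\le5$ on $\mathcal P_0$. The gains are bounded uniformly in $\epsilon$, because every $A\in\mathcal A$ is stable.

We claim that every optimistic strategy with $\mu_1(k)=o(k)$ has $J_P>5\rho$ almost surely, for every $P\in\mathcal P_0$.

Subcontroller 2 knows the plant and always applies the second row $K_2^*$ of $\mathbf L(P)$. By (2), $K_2^*=O(\epsilon)$. Let $(\hat A,\hat B)$ be the estimate of subcontroller 1 at an even time $k$. The first column of $\hat B-B$ is $O(\epsilon)$, so $(\hat B-B)K(t)=O(\epsilon)$ for all $t$.

On the event $J_P\le5\rho$, the state grows at most polynomially. There (3), (10) and (11) give $\sum_{t<k}\|\Delta_kE_t\|_F^2=o(k)$, and hence $\limsup_k\|\hat A-A\|=O(\epsilon)$ with a deterministic constant. For large $k$, the model
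$$\tilde P=(\hat A-\beta e_2K_2^*,\ \hat B+\beta e_2e_2^\top),\qquad \beta=\sqrt M-\hat b_{22},$$
therefore belongs to $\mathcal P_1(P)$. It has the same residuals as the estimate, so $J^*(\hat A,\hat B)\le J^*(\tilde P)$. By (4),
$$\|\mathbf L(\hat A,\hat B)\|^2\le\phi(A^0,G_M)+o(1)\qquad\text{as }\kappa,\epsilon\to0 .$$
Thus (6) holds for all large $k$, and the earlier calculation gives $J_P>5\rho$. The event $J_P\le5\rho$ must have probability zero.

The same argument applies if we impose $b_{12}=b_{21}=0$. In that case, Remark 3.1 shows that the safeguarded pessimistic strategy with $\mu_i(k)=\sqrt{k+1}$ is optimal at every plant.

## 5 Conclusion

When subcontrollers know their own subsystems and estimate the others separately, optimism is reliable for all plant sets only if nothing is unknown. Pessimism, safeguarded when the plant set is infinite, succeeds whenever the ignorance graph is acyclic. For every other graph, some finite plant set defeats all time-invariant biases.

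Two questions remain open. Theorem 3.6 does not exclude a bias that works for almost every plant in a set of positive measure. We also do not know whether optimism with weights $o(\log k)$ can fail on a set of positive measure when all inputs are scalar and each subcontroller knows only its own model.

## Appendix A: Proof of Lemma 3.1

Let $\mathcal U_l\subset\mathbb R^{2N+2}$ be spanned by $u_l(1)$ and the vectors $B_{jl}^\top$, $j\in\mathcal N_l$. Its dimension is at most $N+1$. Along with the lemma, we prove by induction that $u_l(t)\in\mathcal U_l$ for all $l$ and $t$. This holds for $t\le1$, since $u(0)=0$.

Let $k\ge2$ be even, assume the inclusions for $t<k$, and let $(\hat A,\hat B)=P^{(i)}(k)$. Let $v_j$ be the component of $\hat B_{ji}^\top$ orthogonal to $\mathcal U_i$. It vanishes for $j\in\mathcal N_i$.

For each $j\notin\mathcal N_i$, choose a unit vector $\omega_j$ orthogonal to $\mathcal U_j$ and to $\hat B_{1j}^\top,\dots,\hat B_{Nj}^\top$. This is possible because these span at most $2N+1$ dimensions. Note that $j\neq i$. Put
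$$c_j=\max\mathcal I_j-h_j(\hat B),\qquad t_j=c_j+2N\|v_j\|^2,$$
$$\tilde B_{ji}=\hat B_{ji}-v_j^\top,\qquad \tilde B_{jj}=\hat B_{jj}+\sqrt{t_j}\,\omega_j^\top .$$
Leave all other blocks unchanged, and put $c_j=t_j=0$ for $j\in\mathcal N_i$.

For $j\notin\mathcal N_i$, we have $h_j(\tilde B)=\max\mathcal I_j$. No off-diagonal block has grown in norm, and the known rows are unchanged. So $(\hat A,\tilde B)\in\mathcal P_i(P)$. By the induction hypothesis, it has the same value of $V_k$ as the estimate. Orthogonality and the Cauchy–Schwarz inequality give
$$W:=\tilde B\tilde B^\top-\hat B\hat B^\top=\operatorname{diag}(t_j)-[v_j^\top v_{j'}]_{j,j'}\ge\operatorname{diag}\big(c_j+N\|v_j\|^2\big)\ge0 .$$

By (1), the input matrices $\tilde B$ and $[\hat B\ \ W^{1/2}]$ give the same Riccati solution under identity input weights. Additional inputs cannot raise the optimal value, so $\mathbf X(\hat A,\tilde B)\le\mathbf X(\hat A,\hat B)$. Minimality in (3) forces the traces, and hence the matrices, to be equal. Since $\hat A$ is invertible, (1) now gives $W=0$.

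Thus all $c_j$ vanish, which is the assertion of the lemma at times $k$ and $k+1$. All $v_j$ vanish too. By the first identity in (2), $u_i(k)$ and $u_i(k+1)$ lie in the span of the vectors $\hat B_{ji}^\top$, and therefore in $\mathcal U_i$. This completes the induction.

## Appendix B: Proof of Lemma 3.3

We use the method of mixtures; see [16]. Let $\Phi_t$ be $\mathcal F_t$-measurable matrices, and put $S_k=\sum_{t<k}\Phi_t^\top w(t)$ and $U_k=\sum_{t<k}\Phi_t^\top\Phi_t$. Fix $c>0$. We claim that, almost surely,
$$\Big|\sum_{t<k}w(t)^\top\Phi_tv\Big|\le c\sum_{t<k}\|\Phi_tv\|^2+O(\ell(k)). \tag{17}$$
This holds with $\ell=1$ uniformly over a fixed finite set of vectors $v$. It holds with $\ell=\log k$ uniformly over a bounded set, on the event that $\|\Phi_t\|$ grows at most polynomially.

Indeed, $\exp(v^\top S_k-v^\top U_kv/2)$ is a positive martingale for each fixed $v$, so it is almost surely bounded. Applying this to $\pm2cv$ proves the finite case. Integrating over a standard Gaussian $v$ gives another positive martingale, whose boundedness yields
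$$S_k^\top(I+U_k)^{-1}S_k\le\log\det(I+U_k)+O(1).$$
The bounded case follows from
$$|v^\top S_k|\le c\,v^\top(I+U_k)v+\frac1{4c}S_k^\top(I+U_k)^{-1}S_k .$$

For (10), write
$$V_k(\hat P)-V_k(P)=\sum_{t<k}\|\Delta z(t)\|^2-2\sum_{t<k}w(t)^\top\Delta z(t),$$
and apply (17) with $v=\operatorname{vec}\Delta$ and $c=1/4$.

For (11), put $m_t=x(t)-w(t-1)$, which is $\mathcal F_{t-1}$-measurable. For $t\ge1$,
$$\|\Delta z(t)\|^2\ge\|\Delta E_tm_t\|^2+2w(t-1)^\top E_t^\top\Delta^\top\Delta E_tm_t+\|\Delta E_tw(t-1)\|^2 .$$
The middle term is linear in $v=\operatorname{vec}(\Delta^\top\Delta)$. Moreover, $\|E_t^\top\Delta^\top\Delta E_tm_t\|\le C\|\Delta E_tm_t\|$ for a deterministic constant $C$. By (17) with $c$ small, the first two terms sum to at least $-O(\ell(k))$.

Finally, the strong law for martingale differences with bounded variances gives
$$\sum_{1\le t<k}E_t\big(w(t-1)w(t-1)^\top-I\big)E_t^\top=o(k).$$
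So the last terms sum to $\sum_{t<k}\|\Delta E_t\|_F^2+o(k)$, uniformly in $\hat P$.

## Appendix C: Proof of Lemma 3.5

Include each word in $\mathcal E$ independently with probability $(q+1)/s$. The expected size is $(q+1)s^{q-1}$.

A *violation* consists of distinct words $f,p$, differing on a set $\mathcal D$ of coordinates, and a symbol $b_r\ne f_{r+1}$ for each $r\in\mathcal D$, such that $\mathcal E$ contains:

- the words $f$ and $p$;
- each word $\alpha^r$, obtained from $f$ by setting coordinate $r+1$ to $b_r$;
- each word $\beta^r$, obtained from $\alpha^r$ by setting coordinate $r$ to $p_r$.

A set without violations has the separation property required by the lemma.

For fixed $\mathcal D$, there are at most $s^{q+2|\mathcal D|}$ choices of $f$, $p$ and the $b_r$. The words $f,p,\alpha^r,\beta^r$ differ from $f$ exactly on $\emptyset$, $\mathcal D$, $\{r+1\}$ and $\{r,r+1\}$, respectively. They are therefore distinct, except that some $\beta^r$ may equal $p$. (When $q=2$, the equality $\beta^1=\beta^2$ forces both to equal $p$.)

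Each equality $\beta^r=p$ removes one word and fixes one symbol, namely $b_r=p_{r+1}$. The expected number of violations with this $\mathcal D$ and with $h$ such equalities is thus
$$O\big(s^{q+2|\mathcal D|-h}\,s^{-(2|\mathcal D|+2-h)}\big)=O(s^{q-2}).$$

Delete one word from each violation. This creates no new violations. The expected number of remaining words is at least $(q+1)s^{q-1}-O(s^{q-2})$, which exceeds $qs^{q-1}$ for large $s$.
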